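# Stochastic Optimal Control and Optimal Stopping with Deterministic Particles using a Multiscale Fokker–Planck Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fokker–Planck transformation replaces the noise of a controlled and stopped diffusion by a drift built from the score of the surviving density. We ask whether it still gives the correct optimum when the score is estimated from $N$ deterministic particles whose controls and stopping times are being optimized. For the Gaussian blob estimator with one vanishing bandwidth, it does not. In an explicit problem with quadratic control cost and horizon $T$, the stochastic value grows linearly in $T$, while the particle values are asymptotically $O(\sqrt{\log T})$. We prove that averaging the estimator over a widening range of bandwidths, with a suitable density floor, restores the equivalence. We assume a finite horizon, initial points sampled from a density with finite entropy and second moment, and sufficiently regular dynamics in which the control acts through the noise channels. The limiting occupation and stopping laws of particle strategies with bounded control energy are then exactly those of stochastic strategies. Optimal values converge for continuous, coercive costs of at most quadratic growth, also under strictly feasible convex constraints on the stopped law. No regularity of the value function or of the stopping boundary is needed. For bandwidths distributed log-uniformly on $[a_N,b_N]$, with $N^{-1/n}\le a_N\le b_N\to0$, convergence for all these problems is achievable if and only if $b_N/a_N\to\infty$.

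## 1. Introduction

A swarm that must settle into a formation, or a vehicle that must arrive with a prescribed dispersion, needs both a control and a rule for stopping, and its specification concerns the law of the stopped state. Selim, Ganguly, Pakniyat and Tsiotras [SGPT] proposed to remove the noise from such problems. If $\rho$ is the density of the trajectories that have not yet stopped, their *Fokker–Planck transformation* replaces the stochastic dynamics in $\mathbb R^n$ by
$$\dot x=f(t,x,u)-\tfrac12\sigma\sigma^{\top}\nabla\log\rho(t,x),$$
and replaces the stopping rule by a final time attached to each initial condition. They derive optimality conditions under regularity hypotheses on $\rho$ and on the stopping surface, and they name sampling-based algorithms as the purpose of the theory.

A direct implementation replaces $\rho$ by $N$ particles and the score $\nabla\log\rho$ by an estimate computed from them. It then minimizes over the controls and final times of the same particles. The result is a finite-dimensional deterministic control problem, and the approach rests on whether its value converges to the stochastic one.

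Statistical consistency of the estimator does not settle this. The configuration is chosen by an optimizer, and when noise is costly the optimizer will seek configurations on which the estimator fails. Stopping adds a second difficulty: at an absorbing boundary the density typically vanishes linearly, so the Fisher information is infinite. We show that the first danger is real, and we construct an estimator that overcomes both.

**On existing literature:** Deterministic particle approximations of diffusion go back at least to [DM]. The variational version, called the blob method, was introduced in [CCP], and convergence for linear diffusion was proved in [CJT, CESW]. Recent advances include [DGW, ABPR]. With one bandwidth, our estimator is that of [CESW], with a Gaussian kernel and a constant density floor. These results concern dynamics that are neither optimized nor stopped.

Convergence of deterministic many-agent control problems was established in [FLOS], and with terminal distributional constraints in [CEL]. In both works the limiting dynamics has no diffusion. Score-based deterministic formulations of stochastic control, and algorithms for them, appear in [ZOL, OR]. We are not aware of a convergence theorem for such particle problems that allows optimal stopping.

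Several of our tools are borrowed. Using scores at many noise levels is standard in generative modeling [SE], and averages like ours drive score distillation [PJBM, W]. Multiscale mollification serves as a tool for mean-field limits in [NS]. We also use de Bruijn's identity [St], the occupation-measure formulation of stopping [CS, DLT], and the superposition principle [Tr]. The new observation is that averaging over bandwidths makes the error in Stein's identity a *small multiple of the entropy that the particles dissipate*. A controller with bounded energy therefore cannot make this error large.

### Contributions

**(C-a) A Stein identity for arbitrary configurations.** The averaged estimator satisfies Stein's identity up to an error controlled by entropy and second moment (Lemma 4.1). Hence the particles solve the stopped Fokker–Planck equation approximately, uniformly over all stopping times and all controls of bounded energy (Theorem 4.2). For independent initial samples from a density with finite entropy and second moment, the error can be made $O((\log\log N)^2/\log N)$.

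**(C-b) Equivalence of the two problems.** Under the assumptions summarized below, particle strategies and stochastic strategies have the same limiting occupation and stopping laws (Theorem 4.3). Optimal values converge under strictly feasible constraints (Theorem 4.4). Exact constraints are treated with vanishing tolerances, and yield the value of the relaxed problem.

**(C-c) Absorbing boundaries.** Removing particles when they hit a closed set reproduces the exit law of the diffusion, provided the diffusion enters the interior of that set as soon as it touches it (Corollary 4.5). No boundary condition is imposed on the estimator.

**(C-d) Necessity of many bandwidths.** Every Gaussian blob estimator whose bandwidths tend to zero within a bounded ratio gives a wrong value for a problem with unbounded controls and quadratic control cost (Theorem 4.6). For log-uniform averages this gives a sharp criterion (Corollary 4.7).

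**Summary of assumptions:** The horizon is finite. Assumption 1 imposes regularity and growth bounds on the coefficients and requires the control to act through the noise channels. The latter is automatic for uniformly nondegenerate noise. Assumption 2 requires continuous, coercive costs and a convex constraint. Assumption 3 concerns the estimator and the initial points, and Lemma 3.3 verifies it for independent samples.

Section 2 collects background material, Section 3 states the two problems, and Section 4 contains the main results. Appendix B proves an approximation result that concerns only the diffusion.

## 2. Some preliminaries and background

### Notation

Fix $T\in(0,\infty)$ and put $Z=[0,T]\times\mathbb R^n$. The operators $\nabla$ and $\operatorname{div}$ act on the state variable. We write $\mathcal P_2$ for probability measures with finite second moment, $\mathcal W_2$ for the Wasserstein distance, and $M(\mu)=\int|x|^2d\mu$. Weak convergence of finite measures is tested against bounded continuous functions. The density of $\mathcal N(0,r^2I)$ is $g_r$. For a vector field $\xi$, let $[\xi]=\sup(|\nabla\xi|+|\nabla^2\xi|)$. Constants $C$ never depend on $N$ or on the strategy, and $C_n$ depends only on $n$.

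### 2.1. Background Theory

Let $U$ be a nonempty closed subset of a Euclidean space and $w$ a $d$-dimensional Brownian motion. Consider
$$dX_t=f(t,X_t,u_t)\,dt+\sigma(t,X_t)\,dw_t,\qquad X_0\sim\mu_0\in\mathcal P_2(\mathbb R^n).\tag{1}$$
Put $D=\frac12\sigma\sigma^\top$ and $\mathcal L\varphi(t,x,u)=\partial_t\varphi+f\cdot\nabla\varphi+\operatorname{tr}(D\nabla^2\varphi)$.

**Assumption 1 (Dynamics).** We have $f=f_0(t,x)+\sigma(t,x)\beta(t,x,u)$ with $f_0,\sigma,\beta$ continuous. For some $\ell>0$, the map $f_0$ is $\ell$-Lipschitz in $x$, the map $\sigma$ is $C^2$ in $x$, and
$$|\sigma|+(1+|x|)(|\nabla\sigma|+|\nabla^2\sigma|)\le\ell,\qquad|\beta|\le\ell(1+|x|+|u|).$$
For each $u$, the map $\beta$ is locally Lipschitz in $x$, uniformly in $t$.

For state-independent, uniformly elliptic noise, as in [SGPT], one takes $f_0=0$ and $\beta=\sigma^{-1}f$. Degenerate systems, such as a double integrator with noisy acceleration, are also allowed.

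A *stochastic strategy* consists of a filtered probability space, a progressive $U$-valued control, a stopping time $\tau\le T$, and a solution of (1) on $[0,\tau]$, with $\mathbb E\int_0^\tau|u_t|^2dt<\infty$. The filtration may contain independent randomness. The *pair* $(m,\nu)$ of the strategy consists of its occupation measure on $Z\times U$ and its stopping law on $Z$:
$$\int h\,dm=\mathbb E\int_0^\tau h(t,X_t,u_t)\,dt,\qquad\nu=\operatorname{Law}(\tau,X_\tau).$$
We write $\bar m$ for the marginal of $m$ on $Z$, and call $\mathcal K(m)=\int|u|^2dm$ the *control energy*.

**Definition 2.1.** The set $\mathcal A$ consists of all pairs of a finite nonnegative measure $m$ on $Z\times U$ and a probability measure $\nu$ on $Z$, both with finite second moments, that satisfy the stopped Fokker–Planck equation
$$\int\varphi\,d\nu=\int\varphi(0,\cdot)\,d\mu_0+\int\mathcal L\varphi\,dm\qquad\text{for all }\varphi\in C_c^\infty(Z).\tag{2}$$

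The set $\mathcal A$ is convex, and by Itô's formula it contains the pair of every stochastic strategy. Cutting off in $x$ extends (2) to smooth functions of $t$ alone and to $\varphi_*=e^{-\lambda t}|x|^2$. Testing with functions of $t$ shows that $\bar m=\mu_t(dx)\,dt$ for sub-probability measures $\mu_t$.

Pairs converge *strongly* if they converge weakly and their second moments converge. Equivalently, the integrals of all continuous functions of at most quadratic growth converge. This convergence is metrizable, and $\mathcal A$ is closed under it.

Fix $\lambda$ and $C_*$ so large that $G_*:=-\mathcal L\varphi_*-\varphi_*+C_*(1+|u|^2)\ge0$. For $\varphi_*$, equation (2) reads
$$\int\varphi_*\,d\nu+\int\varphi_*\,dm+\int G_*\,dm=M(\mu_0)+C_*\int(1+|u|^2)\,dm.\tag{3}$$
In particular, second moments in $\mathcal A$ are bounded by $C(1+\mathcal K(m))$.

**Lemma 2.2.** *Let $(m^j,\nu^j)$ converge weakly to $(m,\nu)\in\mathcal A$, with $\mathcal K(m^j)\to\mathcal K(m)$. If $(m^j,\nu^j)$ satisfies (3) up to an error tending to zero, then the convergence is strong.*

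*Proof.* The three terms on the left of (3) are weakly lower semicontinuous, and their sum converges to its value at $(m,\nu)$. So each term converges, which makes $|x|^2$ uniformly integrable. ∎

A *policy* $(\pi,k)$ consists of a Borel probability kernel $\pi(t,x,du)$ and a bounded Borel stopping rate $k(t,x)\ge0$. A pair *follows* the policy if
$$m=\pi(t,x,du)\,\bar m(dt,dx),\qquad\mathbf 1_{\{t<T\}}\nu=k\,\bar m.$$
The policy is *simple* if $\pi=\sum_{l=1}^p\pi_l(t,x)\delta_{v_l}$ with $v_l\in U$, and $\pi_1,\dots,\pi_p,k$ are Lipschitz.

**Proposition 2.3.** *Under Assumption 1, every simple policy is followed by exactly one element of $\mathcal A$. These elements are strongly dense in $\mathcal A$.*

Statements of this kind belong to the linear programming theory of control and stopping. Appendix B proves the version we need.

## 3. The central problem

### 3.1. Problem Formulation

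> **Problem (P0).** Minimize
> $$J(m,\nu)=\int L\,dm+\int\Phi\,d\nu=\mathbb E\Big[\int_0^\tau L(t,X_t,u_t)\,dt+\Phi(\tau,X_\tau)\Big]$$
> over stochastic strategies with $\mathcal C(\nu)\le\delta$. The infimum is denoted by $V(\delta)$.

**Assumption 2 (Cost and constraint).** The functions $L$ and $\Phi$ are continuous, with
$$\ell^{-1}|u|^2-\ell(1+|x|)\le L\le\ell(1+|x|^2+|u|^2),\qquad-\ell(1+|x|)\le\Phi\le\ell(1+|x|^2).$$
The functional $\mathcal C:\mathcal P_2(Z)\to\mathbb R$ is convex and $\mathcal W_2$-continuous. It is lower semicontinuous along weakly convergent sequences with bounded second moments.

For compact $U$, coercivity in $u$ is no restriction. Admissible constraints include the following, as well as maxima of finitely many of them:

- $|\int\Psi\,d\nu|$, for continuous $\Psi$ of linear growth;
- the largest eigenvalue of $\int xx^\top d\nu-\Sigma$, for a symmetric matrix $\Sigma$;
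- the squared $\mathcal W_2$-distance from the law of $X_\tau$ to a target in $\mathcal P_2(\mathbb R^n)$.

The unconstrained problem corresponds to $\mathcal C=0$ and $\delta=1$.

### 3.2. The Multiscale Score

Fix a *floor* $\kappa>0$ and a probability measure $\omega$ on bandwidths, with compact support in $(0,1]$. Put
$$\Theta(z)=(z+\kappa)\log(1+z/\kappa)-z,\qquad\text{so that}\quad\Theta'(z)=\log(1+z/\kappa).$$
For a finitely supported sub-probability measure $\mu$, let $\rho_r=g_r*\mu$ and $H_r(\mu)=\int\Theta(\rho_r)\,dy$. Define the *entropy* and the *score* by
$$\mathcal E(\mu)=\int H_r(\mu)\,\omega(dr),\qquad s[\mu]=\int g_r*\frac{\nabla\rho_r}{\kappa+\rho_r}\;\omega(dr).\tag{4}$$
When $\omega$ is a point mass, this is the blob estimator.

For fixed $\omega$ and $\kappa$, the score is bounded, and it is smooth in its argument and in the positions of the atoms. If $\mu=\frac1N\sum_{i\in I}\delta_{x_i}$, differentiation gives
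$$\nabla_{x_i}\mathcal E(\mu)=\tfrac1N\,s[\mu](x_i).\tag{5}$$
Since $\Theta$ is nonnegative and nondecreasing, $\mathcal E\ge0$, and *removing a particle never increases $\mathcal E$*. This is the purpose of the floor.

**Definition 3.1.** Let $F(r)=\omega((0,r])$ and $\theta\in(0,1]$. The measure $\omega$ is *$\theta$-spread* if, for every bounded Borel $h\ge0$ on $(0,1]$,
$$\int h\,d\omega\le\theta\int_0^1h(r)F(r)\frac{dr}r+\theta\sup h.\tag{6}$$

**Example 3.2.** (i) The log-uniform law on $[a,b]$, with $b/a\ge e$, is $\theta$-spread for $\theta=(\log(b/a))^{-1/2}$. Its density $\theta^2/r$ is at most $\theta F(r)/r$ where $F\ge\theta$, and the remaining set has mass $\theta$.

(ii) The law with $F(r)=r^\theta$ on $[a,1]$ and $F=0$ below $a$ is $\theta$-spread if $a^\theta\le\theta$. Indeed, it equals $a^\theta\delta_a+\theta F\,dr/r$. For large $N$ one may take $a=N^{-1/n}$ and $\theta=n\log\log N/\log N$.

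### 3.3. The Particle Problem

Fix initial points $x_1^0,\dots,x_N^0$, with empirical measure $\mu^N_{\rm in}$. A *particle strategy* consists of final times $\tau_i\in[0,T]$, controls $u_i\in L^2(0,\tau_i;U)$, and absolutely continuous paths with $x_i(0)=x_i^0$ such that, for almost every $t<\tau_i$,
$$\dot x_i=f(t,x_i,u_i)-(\operatorname{div}D)(t,x_i)-D(t,x_i)\,s[\mu_t^N](x_i),\qquad\mu_t^N=\frac1N\sum_{j:\,t<\tau_j}\delta_{x_j(t)}.\tag{7}$$
Its pair is
$$m^N=\frac1N\sum_i\mathbf 1_{\{t<\tau_i\}}\,dt\,\delta_{(x_i(t),u_i(t))},\qquad\nu^N=\frac1N\sum_i\delta_{(\tau_i,x_i(\tau_i))}.$$

> **Problem (P$_N$).** Minimize $J(m^N,\nu^N)$ over particle strategies with $\mathcal C(\nu^N)\le\delta$. The infimum is denoted by $V_N(\delta)$.

Once the initial points are fixed, nothing in (P$_N$) is random. The controller may use the entire configuration, including its future.

**Assumption 3 (Estimator and initial points).** The $N$-particle system uses a $\theta_N$-spread measure $\omega_N$ and the floor $\kappa_N=\theta_N^{n+2}$. Moreover, $\mu^N_{\rm in}\to\mu_0$ in $\mathcal W_2$, and
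$$\varepsilon_N:=\theta_N\big(1+\mathcal E(\mu^N_{\rm in})\big)\to0.$$

**Lemma 3.3 (Independent samples).** *Let $\mu_0\in\mathcal P_2(\mathbb R^n)$ have a density $p_0$ of finite entropy, meaning $\int p_0\log(2+p_0)<\infty$. Let the initial points be independent samples from $\mu_0$. Suppose $\omega_N$ is $\theta_N$-spread and supported in $[N^{-1/n},1]$, with $\theta_N\to0$ and $\kappa_N=\theta_N^{n+2}$. Then almost surely Assumption 3 holds, with $\varepsilon_N=O(\theta_N\log(1/\theta_N))$.*

*Proof.* Convergence in $\mathcal W_2$ follows from the law of large numbers. Next, $\Theta(z)\le z\log(1/\kappa_N)+z\log(1+z)$. By symmetry,
$$\mathbb E\int\rho_r\log(1+\rho_r)=\mathbb E\log(1+\rho_r(Y)),$$
where $Y$ is $x_1^0$ plus independent noise of density $g_r$. The first particle contributes at most $g_r(0)/N\le1$ to $\rho_r(Y)$. Put $p_r=g_r*p_0$. Jensen's inequality, applied first to the other particles and then to the convex function $z\log(2+z)$, bounds the expectation by
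$$\int p_r\log(2+p_r)\le\int p_0\log(2+p_0).$$
Hence $\mathbb E\,\mathcal E(\mu^N_{\rm in})\le\log(1/\kappa_N)+C$.

Taking $h=1$ in (6) gives $\theta_N\ge1/(1+\log N)$. Since $\rho_r\le N$, changing one sample changes $\mathcal E$ by at most $\Theta'(N)/N\le C\log(eN)/N$. By the bounded differences inequality, $\mathcal E(\mu^N_{\rm in})$ exceeds its mean by $1$ with probability at most $\exp(-N/(C\log^2(eN)))$. The Borel–Cantelli lemma completes the proof. ∎

## 4. Main results

### 4.1. Stein's Identity for Arbitrary Configurations

An exact score $s$ of $\mu$ satisfies $\int(\xi\cdot s+\operatorname{div}\xi)\,d\mu=0$. Part (c) of the next lemma is the substitute on which everything rests.

**Lemma 4.1.** *Let $\mu$ be any finitely supported sub-probability measure, and let $s=s[\mu]$.*

*(a) If $r_{\min}=\min\operatorname{supp}\omega$, then $\int|s|^2d\mu\le n/r_{\min}^2$.*

*(b) For every Lipschitz field $\xi$, we have $|\int\xi\cdot s\,d\mu|\le2n\operatorname{Lip}(\xi)$.*

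*(c) If $\omega$ is $\theta$-spread and $\kappa=\theta^{n+2}$, then for every $C^2$ field $\xi$,*
$$\Big|\int(\xi\cdot s+\operatorname{div}\xi)\,d\mu\Big|\le C_n\,[\xi]\;\theta\,\big(1+M(\mu)+\mathcal E(\mu)\big).$$

*Proof.* Fix $r\in(0,1]$ and write
$$\rho=\rho_r,\qquad\psi=\frac{\nabla\rho}{\kappa+\rho},\qquad I_r=r^2\!\int\frac{|\nabla\rho|^2}{\kappa+\rho}\,dy,\qquad\Pi(dx,dy)=\mu(dx)\,g_r(y-x)\,dy.$$
Gaussian decay justifies all integrations by parts below. We have
$$r^2\nabla\rho(y)=\int(x-y)\,g_r(y-x)\,\mu(dx).\tag{8}$$
By Cauchy–Schwarz, $r^4|\nabla\rho|^2\le\rho\int|x-y|^2g_r(y-x)\,\mu(dx)$. Therefore
$$r^2\int|\psi(y)|^2\,d\Pi\le I_r\le n.\tag{9}$$
Jensen's inequality now gives (a).

Let $P(z)=z-\kappa\log(1+z/\kappa)$. Then $0\le P(z)\le z$ and $\rho\psi=\nabla P(\rho)$, so
$$\int\xi\cdot(g_r*\psi)\,d\mu=-\int P(\rho)\operatorname{div}\xi\,dy+\int(\xi(x)-\xi(y))\cdot\psi(y)\,d\Pi.\tag{10}$$
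Each term on the right has absolute value at most $n\operatorname{Lip}(\xi)$. For the second term, use (9) and $\int|x-y|^2d\Pi\le nr^2$. This proves (b).

For (c), expand $\xi(x)$ about $y$ in the last term of (10). By (8), the linear part contributes $r^2\int\psi\cdot(\nabla\xi)\nabla\rho\,dy$, whose absolute value is at most $[\xi]I_r$. By (9) and $\int|x-y|^4d\Pi\le C_nr^4$, the remainder contributes at most $C_n[\xi]r$.

In the first term on the right of (10), we replace $P(\rho)$ by $\rho$, and then $\rho\,dy$ by $\mu$. The second replacement costs at most $C_n[\xi]r$. For the first, use $\rho-P(\rho)\le\sqrt{\kappa\rho}$ on the ball of radius $\theta^{-1/2}$, and $\rho-P(\rho)\le\rho$ outside it. This gives
$$\int(\rho-P(\rho))\,dy\le C_n\kappa^{1/2}\theta^{-n/4}+\theta(M(\mu)+n)\le C_n\theta(1+M(\mu)).$$
Averaging over $r$, we obtain
$$\Big|\int(\xi\cdot s+\operatorname{div}\xi)\,d\mu\Big|\le C_n[\xi]\Big(\theta(1+M(\mu))+\int(r+I_r)\,\omega(dr)\Big).$$

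By (6), $\int r\,\omega(dr)\le2\theta$. To handle $I_r$, note that $\partial_r\rho_r=r\Delta\rho_r$ yields the de Bruijn identity $-r\,\partial_rH_r=I_r$. Thus
$$\mathcal E(\mu)=\int\Big(H_1+\int_r^1I_{r'}\frac{dr'}{r'}\Big)\omega(dr)\ \ge\ \int_0^1I_r\,F(r)\frac{dr}r.$$
Applying (6) to $h(r)=I_r\le n$ gives $\int I_r\,\omega(dr)\le\theta\,\mathcal E(\mu)+n\theta$. ∎

The last step explains the benefit of averaging. Clustering at scale $r$ spoils the estimator only at bandwidths near $r$, but it raises the entropy at every finer bandwidth.

### 4.2. The Fokker–Planck Equation, Uniformly over Strategies

**Theorem 4.2.** *Let Assumptions 1 and 3 hold. For every $N$, every particle strategy, and every smooth $\varphi$ on $Z$,*
$$\Big|\int\varphi\,d\nu^N-\int\varphi(0,\cdot)\,d\mu^N_{\rm in}-\int\mathcal L\varphi\,dm^N\Big|\le C\,[D\nabla\varphi]\;\varepsilon_N\,\big(1+\mathcal K(m^N)\big).\tag{11}$$
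*The second moments of $m^N$ and $\nu^N$ are at most $C(1+\mathcal K(m^N))$.*

The supremum in $[D\nabla\varphi]$ is taken over $Z$. It is finite for $\varphi\in C_c^\infty(Z)$ and for $\varphi_*$. In the setting of Lemma 3.3, Example 3.2(ii) gives $\varepsilon_N=O((\log\log N)^2/\log N)$.

*Proof.* Write $\mathcal K=\mathcal K(m^N)$ and $s_i=s[\mu^N_t](x_i)$. Let $\sum'$ denote the sum over surviving particles.

*Moments.* Let $Q(t)=\frac1N\sum_i|x_i(t\wedge\tau_i)|^2$. The field $x\mapsto D(t,x)x$ is Lipschitz, uniformly in $t$. By (7) and Lemma 4.1(b),
$$Q'\le C\Big(1+Q+\frac1N{\sum}'|u_i|^2\Big).$$
Gronwall's lemma gives $Q\le C(1+\mathcal K)$, which proves the moment bounds.

*Entropy.* The field $b=f_0-\operatorname{div}D$ is Lipschitz, uniformly in $t$. Between final times, (5) and Lemma 4.1(b) give
$$\frac d{dt}\mathcal E(\mu_t^N)=\int b\cdot s[\mu^N_t]\,d\mu^N_t+\frac1N{\sum}'\Big(\beta\cdot\sigma^\top s_i-\frac12|\sigma^\top s_i|^2\Big)\le C+\frac1{2N}{\sum}'|\beta|^2,$$
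where $\sigma$ and $\beta$ are evaluated along particle $i$. The entropy does not increase at final times. Hence
$$\mathcal E(\mu^N_t)\le\mathcal E(\mu^N_{\rm in})+C(1+\mathcal K)\qquad\text{for all }t.$$

*The equation.* Differentiate $\varphi$ along each path, and use $\operatorname{div}(D\nabla\varphi)=\operatorname{div}D\cdot\nabla\varphi+\operatorname{tr}(D\nabla^2\varphi)$. The expression inside the absolute value in (11) becomes
$$-\int_0^T\!\!\int\big(\xi\cdot s[\mu_t^N]+\operatorname{div}\xi\big)\,d\mu^N_t\,dt,\qquad\xi=D\nabla\varphi.$$
Lemma 4.1(c) and the two preceding bounds yield (11). ∎

### 4.3. Equivalence of the Deterministic and Stochastic Problems

**Theorem 4.3 (Attainable laws).** *Let Assumptions 1 and 3 hold.*

*(a) Every sequence of particle pairs with $\sup_N\mathcal K(m^N)<\infty$ is weakly relatively compact, and its limit points belong to $\mathcal A$.*

*(b) Every element of $\mathcal A$ is the strong limit of a sequence of particle pairs $(m^N,\nu^N)_{N\ge1}$.*

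*(c) The set $\mathcal A$ is the strong closure of the pairs of stochastic strategies.*

*Proof.* (a) Theorem 4.2 bounds the second moments, which gives tightness. For $\varphi\in C_c^\infty(Z)$, the function $\mathcal L\varphi$ is continuous and bounded by $C_\varphi(1+|u|)$, so it is uniformly integrable. We may therefore pass to the limit in (11).

(b) By Proposition 2.3 and a diagonal argument, it suffices to treat the pair that follows a simple policy $(\pi,k)$. We build a random particle strategy and then select one realization.

Divide $[0,T]$ into intervals of length $\eta_N$, chosen so that $\eta_N/\min\operatorname{supp}\omega_N\to0$. Let $\lfloor t\rfloor$ be the last grid point not exceeding $t$. On each interval, particle $i$ uses $v_1,\dots,v_p$ in turn, for the fractions of time $\pi_l(\lfloor t\rfloor,x_i(\lfloor t\rfloor))$. Using independent exponential clocks, remove each surviving particle at rate $k(t,x_i(t))$, and stop the remaining particles at $T$. Equation (7) is well posed between switches and removals. The energies are bounded uniformly in $N$ and in the realization.

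Let $h(t,x,u)$ be bounded and Lipschitz, and put $\bar h=\sum_l\pi_l\,h(\cdot,v_l)$. Freezing $(t,x)$ at the grid points gives, for each particle,
$$\Big|\int_0^{\tau_i}\big(h(t,x_i,u_i)-\bar h(t,x_i)\big)dt\Big|\le C_h\Big(\eta_N+\int_0^{\tau_i}|x_i(t)-x_i(\lfloor t\rfloor)|\,dt\Big).\tag{12}$$
The last integral is at most $\eta_N\int_0^{\tau_i}|\dot x_i|\,dt$. Its average over $i$ tends to zero, by Lemma 4.1(a) and the moment bound. Thus $\int(h-\bar h)\,dm^N\to0$, uniformly over realizations.

Now let $h\in C_c(Z)$ with $|h|\le1$, and put
$$e_N(h)=\int_{\{t<T\}}h\,d\nu^N-\int hk\,d\bar m^N.$$
This is the average of $N$ integrals against the compensated removal processes. These martingales have no common jumps, so they are orthogonal, and each integral has variance at most $1$. Hence $\mathbb E\,e_N(h)^2\le1/N$. Take a sequence $(h_j)$ that is uniformly dense among such $h$. For each $N$, fix a realization with $\sum_{j\ge1}2^{-j}e_N(h_j)^2\le1/N$. This is a deterministic particle strategy.

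By (a), every weak limit point $(m,\nu)$ of the resulting pairs belongs to $\mathcal A$. The first estimate shows that $m=\pi\,\bar m$. The second shows that $\nu-k\bar m$ is carried by $\{t=T\}$, a set that $\bar m$ does not charge. So $(m,\nu)$ follows the policy, and Proposition 2.3 identifies it. The energies converge because only finitely many control values occur. Lemma 2.2, together with (11) for $\varphi_*$, makes the convergence strong.

(c) Apply the same switching and stopping rule to a single solution of (1), with grid size $\eta\to0$. The resulting pairs lie in $\mathcal A$, are tight by (3), and satisfy $\mathbf 1_{\{t<T\}}\nu=k\bar m$ exactly. The right side of (12) has expectation $O(\sqrt\eta)$. As in (b), the pairs converge strongly to the pair that follows the policy. Proposition 2.3 and the closedness of $\mathcal A$ finish the proof. ∎

Define the *relaxed value*
$$\bar V(\delta)=\inf\{J(m,\nu):(m,\nu)\in\mathcal A,\ \mathcal C(\nu)\le\delta\}.$$

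**Theorem 4.4 (Convergence of optimal values).** *Let Assumptions 1, 2 and 3 hold.*

*(a) If some stochastic strategy satisfies $\mathcal C(\nu)<\delta$, then*
$$\lim_{N\to\infty}V_N(\delta)=V(\delta)=\bar V(\delta).$$
*Feasible particle pairs with cost $V_N(\delta)+o(1)$ are weakly relatively compact, and each of their limit points attains $\bar V(\delta)$.*

*(b) If some stochastic strategy satisfies $\mathcal C(\nu)\le0$, then there are tolerances $\delta_N\downarrow0$ such that*
$$\lim_{N\to\infty}V_N(\delta_N)=\lim_{\delta\downarrow0}V(\delta)=\bar V(0).$$

*Proof.* (a) Mix any feasible element of $\mathcal A$ with a small amount of the strictly feasible one. The result is strictly feasible and has nearly the same cost. Both $J$ and $\mathcal C$ are strongly continuous, so Theorem 4.3(b) and (c) give $\limsup V_N(\delta)\le\bar V(\delta)$ and $V(\delta)\le\bar V(\delta)$. The inequality $V(\delta)\ge\bar V(\delta)$ is immediate.

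Assumption 2 and the moment bound of Theorem 4.2 give
$$J(m^N,\nu^N)\ge\ell^{-1}\mathcal K(m^N)-C\big(1+\mathcal K(m^N)\big)^{1/2}.$$
Thus the values are bounded below, and nearly optimal strategies have bounded energy. By Theorem 4.3(a), their pairs are relatively compact, with limit points in $\mathcal A$. These limit points are feasible, by lower semicontinuity of $\mathcal C$. The cost is also lower semicontinuous along these sequences, because $L$ and $\Phi$ are bounded below by the uniformly integrable function $-\ell(1+|x|)$. Hence $\bar V(\delta)\le\liminf V_N(\delta)$, and the limit points are minimizers.

(b) Part (a) applies to every $\delta>0$. A diagonal argument gives $\delta_N\downarrow0$ with $V_N(\delta_N)\to V(0+)\le\bar V(0)$. The compactness argument above then produces an element of $\mathcal A$ with $\mathcal C(\nu)\le0$ and cost at most $V(0+)$. So $V(0+)=\bar V(0)$. ∎

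### 4.4. Absorbing Boundaries

In [SGPT] the surviving density is required to vanish on the stopping surface. For the particles, nothing of this kind has to be imposed. In the next statement the feedback is already included in the drift.

**Corollary 4.5.** *Let Assumptions 1 and 3 hold with $U$ a single point, and let $X$ solve (1). Let $G\subset Z$ be closed, with relative interior $G^\circ$. Suppose the first entrance times of $(t,X_t)$ into $G$ and into $G^\circ$, both capped at $T$, agree almost surely, and denote them by $\tau_G$. Stop each particle when it first enters $G$, or at $T$. Then $\nu^N\to\operatorname{Law}(\tau_G,X_{\tau_G})$ weakly.*

*Proof.* Put $G_T=G\cup\{t=T\}$. We have $\bar m^N(G^\circ)=0$ and $\nu^N(G_T)=1$. The same then holds for any limit point $(m,\nu)\in\mathcal A$.

Apply Step 3 of Appendix B to $(m,\nu)$, then Step 1, and use pathwise uniqueness for (1). For each $K$, this gives a copy of $X$ and a stopping time $\tau_K$ with
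$$\operatorname{Law}(\tau_K,X_{\tau_K})\to\nu\quad(K\to\infty),\qquad\mathbb E\int_0^{\tau_K}\mathbf 1_{G^\circ}(t,X_t)\,dt\le1/K.$$
So the distance from $(\tau_K,X_{\tau_K})$ to $G_T$, and the time spent in $G^\circ$ before $\tau_K$, both tend to zero in probability.

Fix $\eta>0$. On $\{\tau_K\le\tau_G-\eta\}$, the distance is at least $\min_{t\le\tau_G-\eta}\operatorname{dist}((t,X_t),G_T)>0$. On $\{\tau_K\ge\tau_G+\eta\}$, the time is at least $\int_0^{\tau_G+\eta}\mathbf 1_{G^\circ}(t,X_t)\,dt$, which is almost surely positive by hypothesis. Both lower bounds are functions of $X$ alone, whose law does not depend on $K$. Hence $\tau_K-\tau_G\to0$ in probability, and continuity of paths identifies $\nu$. ∎

### 4.5. Necessity of a Wide Range of Bandwidths

Consider the unconstrained problem with $U=\mathbb R^n$ and
$$dX_t=u_t\,dt+\sqrt2\,dw_t,\qquad L=\tfrac12|u|^2+c(x),\qquad\Phi=T-t,\tag{13}$$
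where $c(x)=\min\{1,(|x|-1)_+\}$ and $\mu_0$ is uniform on the unit ball. It satisfies Assumptions 1 and 2.

**Theorem 4.6.** *Let $\Lambda\ge1$ and $T\ge2$. Suppose $\omega_N$ is supported in $[a_N,\Lambda a_N]$ with $a_N\to0$. Let the floors $\kappa_N>0$ be arbitrary, and let $\mu^N_{\rm in}\to\mu_0$ weakly. Then the values of problem (13) satisfy*
$$V\ge\gamma_nT-C_n,\qquad\limsup_{N\to\infty}V_N\le C_n\Lambda\sqrt{\log T},$$
*where $\gamma_n>0$ depends only on $n$.*

No relation between $N$ and the bandwidth is assumed, so adding particles does not help.

*Proof.* *The stochastic value.* Choose $\chi\in C_c^\infty(\mathbb R^n)$ equal to $|x|^2$ for $|x|\le2$. For small $\gamma\in(0,1)$,
$$\mathcal L(\gamma\chi)+L\ge\gamma\Delta\chi-\tfrac12\gamma^2|\nabla\chi|^2+c\ge\gamma,$$
because $\Delta\chi=2n$ for $|x|\le2$ and $c=1$ elsewhere. By (2), every stochastic strategy has
$$J\ge\gamma\,\mathbb E\tau-2\gamma\|\chi\|_\infty+T-\mathbb E\tau\ge\gamma T-2\gamma\|\chi\|_\infty.$$

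*Forming clusters.* Write $a=a_N$, fix $K\ge1$, and put $l=K\Lambda a$ and $t_1=la$. For large $N$ we have $t_1<T$. Take all $\tau_i=T$. During $[0,t_1]$, move each particle at constant speed to a nearest point of the lattice $l\mathbb Z^n$. This requires the control $u_i=\dot x_i+s[\mu^N_t](x_i)$. By Lemma 4.1(a), its cost is
$$\frac1{2N}\sum_i\int_0^{t_1}|u_i|^2dt\le\frac{nl^2}{4t_1}+\frac{nt_1}{a^2}\le2nK\Lambda.$$

*The clusters barely move.* After $t_1$, use zero control. Coinciding particles solve the same Lipschitz differential equation, so they stay together. Thus $\mu^N_t=\sum_j\alpha_j\delta_{y_j(t)}$ with constant masses $\alpha_j$, where the $y_j(t_1)$ are distinct lattice points.

Fix a bandwidth $r\le\Lambda a$, and put $z_j=\alpha_jg_r(\cdot-y_j)$ and $z=\sum_jz_j$. Both $\Theta(z)$ and $z\log z-\Theta(z)$ are convex and vanish at zero, hence superadditive. Together with $\log(1+x)\le\sqrt x$, this gives
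$$0\le\Theta(z)-\sum_j\Theta(z_j)\le\sum_jz_j\log\frac z{z_j}\le\sum_{j\ne j'}\sqrt{z_jz_{j'}}.$$
The number $\mathcal E_*=\sum_j\iint\Theta(z_j)\,dy\,\omega_N(dr)$ does not depend on the positions $y_j$. The first inequality shows that $\mathcal E(\mu_t^N)\ge\mathcal E_*$ for $t_1\le t<T$. Moreover,
$$\int\sqrt{z_jz_{j'}}\,dy\le\frac{\alpha_j+\alpha_{j'}}2\,e^{-|y_j-y_{j'}|^2/(8r^2)}.$$
Since $r\le l/K$, at time $t_1$ we obtain
$$\mathcal E(\mu^N_{t_1})-\mathcal E_*\le\sum_{q\in\mathbb Z^n\setminus\{0\}}e^{-K^2|q|^2/8}\le C_ne^{-K^2/8}.$$
By (5), $\frac d{dt}\mathcal E(\mu^N_t)=-\frac1N\sum_i|\dot x_i|^2$ after $t_1$. So the mean displacement after $t_1$ is at most $(C_nTe^{-K^2/8})^{1/2}$.

The function $c$ is $1$-Lipschitz, $\int c\,d\mu^N_{\rm in}\to0$, and $l\to0$. Therefore
$$\limsup_NV_N\le2nK\Lambda+T\big(C_nTe^{-K^2/8}\big)^{1/2}.$$
Take $K=\sqrt{24\log T}$. ∎

**Corollary 4.7 (Sharp criterion).** *Let $\omega_N$ be log-uniform on $[a_N,b_N]$, or a point mass if $a_N=b_N$, where $N^{-1/n}\le a_N\le b_N\to0$. Let the initial points be independent samples from $\mu_0$. The following are equivalent.*

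*(i) There are floors $\kappa_N>0$ such that $V_N(\delta)\to V(\delta)$ almost surely, for every strictly feasible problem that satisfies Assumptions 1 and 2 and has an initial density of finite entropy.*

*(ii) $b_N/a_N\to\infty$.*

*Proof.* Under (ii), combine Example 3.2(i), Lemma 3.3 and Theorem 4.4. If (ii) fails, then $b_N/a_N\le\Lambda$ along a subsequence. Apply Theorem 4.6 along that subsequence with $T$ large. ∎

## 5. Conclusion

An optimizer can suppress the diffusion generated by a single-bandwidth blob score by gathering particles into microscopic clusters. Averaging the score over many bandwidths makes such a suppression cost an unbounded amount of control energy. Under Assumptions 1–3, strictly feasible stochastic control and stopping problems then become limits of finite-dimensional deterministic ones, whatever the regularity of the stopping boundary.

Several questions remain open. The bound (11) decays only logarithmically for our choices of bandwidths, and we prove no rate for the optimal values, so the results establish correctness rather than efficiency. We do not show that individual particle paths converge to Fokker–Planck characteristics. Finally, Theorem 4.6 uses large controls for a short time, and we do not know whether one bandwidth suffices when $U$ is compact.

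## Appendix A. List of Notations

| Symbol | Meaning |
|---|---|
| $m,\ \bar m,\ \nu$ | Occupation measure, its marginal on $Z$, and stopping law |
| $\mathcal K(m)$ | Control energy |
| $\mathcal A$ | Solutions of the stopped Fokker–Planck equation (2) |
| $\omega,\ \kappa,\ \theta$ | Bandwidth law, floor, and spread parameter |
| $\mathcal E,\ s$ | Multiscale entropy and score, see (4) |
| $V,\ V_N,\ \bar V$ | Stochastic, particle, and relaxed values |

## Appendix B. Proof of Proposition 2.3

We use the superposition principle [Tr, Theorem 2.5] in the following form. Suppose a weakly continuous curve $(\eta_t)_{t\le T}$ of probability measures on a Euclidean space solves a Fokker–Planck equation. Suppose also that the drift and the positive semidefinite diffusion matrix are Borel and integrable against $\eta_t\,dt$. Then the associated martingale problem has a solution with continuous paths and marginals $\eta_t$.

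Fix $u_0\in U$. The proof has five steps.

**Step 1: Representation by a process.** Let $(m,\nu)\in\mathcal A$ follow a policy $(\pi,k)$. On the $\bar m$-null set where $\pi$ has infinite second moment, replace it by $\delta_{u_0}$. Put $\bar\beta=\int\beta\,d\pi$ and
$$A_t\varphi=(f_0+\sigma\bar\beta)\cdot\nabla\varphi+\operatorname{tr}(D\nabla^2\varphi).$$
By (2), the measures $\mu_t$ in $\bar m=\mu_t\,dt$ solve $\partial_t\mu_t=A_t^*\mu_t-k\mu_t$. They have a weakly continuous version, which starts at $\mu_0$ and ends at the restriction of $\nu$ to $\{t=T\}$.

Add a scalar coordinate $z$, and define probability measures
$$\eta_t=\mu_t(dx)\,e^{-z}\mathbf 1_{\{z>0\}}dz+\int_0^tk(s,x)\,\mu_s(dx)\,\delta_{s-t}(dz)\,ds.$$
Testing with products $\varphi(x)\psi(z)$, and using $\int_0^\infty\psi'e^{-z}dz=\int_0^\infty\psi e^{-z}dz-\psi(0)$, shows that $\eta_t$ solves the Fokker–Planck equation with generator
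$$\mathbf 1_{\{z>0\}}(A_t-k\,\partial_z)-\mathbf 1_{\{z\le0\}}\partial_z.$$
Let $(X_t,z_t)$ be given by the superposition principle, and put $\tau=T\wedge\inf\{t:z_t\le0\}$. Then $z_0$ is exponential and independent of $X_0\sim\mu_0$. On an extension of the probability space,
$$dX_t=(f_0+\sigma\bar\beta)\,dt+\sigma\,dw_t\ \text{ on }[0,\tau],\qquad\tau=T\wedge\inf\Big\{t:\int_0^tk(s,X_s)\,ds\ge z_0\Big\}.\tag{B.1}$$
After $\tau$, the state is frozen and $z_t=\tau-t$. The part of $\eta_t$ on $\{z>0\}$ shows that $X$, stopped at $\tau$, has occupation measure $\bar m$. The form of $\eta_T$ shows that $(\tau,X_\tau)\sim\nu$.

**Step 2: Policies with finitely many control values.** Let $\pi$ be Borel and carried by a fixed finite set, so that $\bar\beta$ has linear growth. Let $X^0$ solve $dX^0=f_0\,dt+\sigma\,dw$ with $X_0^0\sim\mu_0$, and put
$$\Gamma=\exp\Big(\int_0^T\bar\beta(t,X^0_t)\cdot dw_t-\frac12\int_0^T|\bar\beta(t,X_t^0)|^2dt\Big),\qquad S_t=e^{-\int_0^tk(s,X^0_s)ds}.$$
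Conditionally on $X^0_0$, the variable $\sup_t|X^0_t|$ has Gaussian tails. Novikov's criterion on short intervals therefore gives $\mathbb E[\Gamma\mid X_0^0]=1$. By Girsanov's theorem and Itô's formula,
$$\begin{aligned}\int h\,dm&=\mathbb E\Big[\Gamma\int_0^TS_t\int h(t,X^0_t,u)\,\pi(t,X^0_t,du)\,dt\Big],\\ \int h\,d\nu&=\mathbb E\Big[\Gamma\Big(\int_0^TS_t\,(kh)(t,X^0_t)\,dt+S_T\,h(T,X^0_T)\Big)\Big]\end{aligned}\tag{B.2}$$
defines an element of $\mathcal A$ that follows the policy.

It is the only one. Represent any such element by (B.1), and stop also when $|X|\ge R$. Up to that time $\bar\beta$ is bounded, so Girsanov's theorem removes it from the drift. The remaining equation has Lipschitz coefficients. Hence the stopped path, the stopping time and the Girsanov density are fixed functionals of $X_0$, $z_0$ and an independent Brownian motion. This determines the law of the stopped path and of the stopping time. Letting $R\to\infty$ determines the pair.

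Now choose simple policies $(\pi^j,k^j)$, with the same control values and uniformly bounded rates, that converge to $(\pi,k)$ almost everywhere for the occupation measure of $X^0$. Then $\Gamma^j\to\Gamma$ in probability, and in $L^1$ by Scheffé's lemma. By (B.2), the pairs converge weakly and their energies converge. By Lemma 2.2, they converge strongly.

**Step 3: Making the stopping rate bounded.** Let $(m,\nu)\in\mathcal A$ and $K>0$. Draw $(t_0,Y_{t_0})$ from $\nu$. From there, run (1) with the constant control $u_0$ until $\zeta=T\wedge(t_0+E/K)$, where $E$ is an independent standard exponential variable. Let $m'$ be the occupation measure of this continuation, and let $\nu'=\operatorname{Law}(\zeta,Y_\zeta)$.

By Itô's formula, $(m+m',\nu')\in\mathcal A$. Since $\mathbf 1_{\{t<T\}}\nu'=K\bar m'$, this pair follows a policy with rate at most $K$. The mass of $m'$ is at most $1/K$, and $\nu'\to\nu$ weakly as $K\to\infty$. By Lemma 2.2, $(m+m',\nu')\to(m,\nu)$ strongly. If $m$ uses finitely many control values, so does $m+m'$.

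**Step 4: Reducing to finitely many control values.** Let $(m,\nu)\in\mathcal A$ follow a policy, and represent it as in Step 1. Write $\pi_t=\pi(t,X_t,\cdot)$ and
$$\tau_R=\tau\wedge\inf\Big\{t:\int_0^t\Big(1+|X_s|^2+\int|u|^2d\pi_s\Big)ds\ge R\Big\}.$$
Stopping at $\tau_R$ gives a pair in $\mathcal A$. Almost surely $\tau_R=\tau$ for large $R$. So these pairs converge weakly to $(m,\nu)$, with converging energies, and hence strongly.

Fix $R$ and a dense sequence in $U$ that starts with $u_0$. Let $q_j(u)$ be the first nearest point to $u$ among its first $j$ terms. Then $q_j(u)\to u$ and $|q_j(u)|\le2|u|+|u_0|$. Put
$$\gamma^j_t=\int\big(\beta(t,X_t,q_j(u))-\beta(t,X_t,u)\big)\,\pi_t(du).$$
The integrals $\int_0^{\tau_R}|\gamma_t^j|^2dt$ are bounded by $CR$, and they tend to zero almost surely by dominated convergence. The corresponding Girsanov densities therefore have conditional mean one given $X_0$, and converge to $1$ in $L^1$.

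Under the $j$-th new measure, $X$ is driven up to $\tau_R$ by the image of $\pi_t$ under $q_j$. This yields an element of $\mathcal A$ with finitely many control values. As $j\to\infty$, these elements converge weakly to the pair stopped at $\tau_R$. Their energies converge too, because the pathwise energies converge almost surely and are bounded by $CR$. Lemma 2.2 gives strong convergence.

**Step 5: Conclusion.** Step 2 gives existence and uniqueness for simple policies. For density, start from any element of $\mathcal A$ and apply Step 3, Step 4, Step 3 again, and finally the approximation in Step 2. ∎
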